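# Existence and accuracy of Kronecker structured covariance estimates from incomplete data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study maximum likelihood estimation of a Kronecker structured covariance matrix from zero-mean normal matrices and arrays with a fixed pattern of missing entries. For $p\times q$ matrices with a monotone pattern, such as dropout, let $r\ge1$ and $c\ge1$ be the total numbers of completely observed columns and rows. We prove that the estimator exists almost surely if $p/r+q/c<1$, and that the likelihood is still bounded at equality. It is unbounded if $r<p$ or $c<q$. These conditions are at most one complete subject apart, and a polynomial division test decides almost sure boundedness for every monotone pattern. Shrinkage and smoothing penalties on the Cholesky factors change none of these conclusions. For arrays of any order and arbitrary patterns, the estimator exists when the analogous sum is below $1/2$. If the sum stays away from $1/2$, it attains the minimax rate in Bhattacharyya loss up to a logarithm. For monotone patterns with sum at most $1/80$, the logarithm disappears. No eigenvalue or sparsity condition is used.

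**KEYWORDS** Kronecker structure; dropout; modified Cholesky decomposition; maximum likelihood threshold; array normal model; minimax rate

## 1. Introduction

In a multivariate longitudinal study, each of $n$ subjects supplies a $p\times q$ matrix of $p$ variables on $q$ occasions. The Kronecker model $\Psi\otimes\Sigma$ for its covariance is attractive because it can be fitted from few subjects. Dai et al. [1] showed that the modified Cholesky decomposition (MCD) of Pourahmadi [2] inherits the Kronecker form, and built a penalized flip-flop estimator on this fact. Their convergence theorem assumes complete data, bounded eigenvalues, and $n$ growing faster than $\max(p,q)$. They name array data as a direction for further work.

For complete data, the number of subjects that is really needed is now well understood. Soloveychik and Trushin [3] obtained a sufficient sample size of about $p/q+q/p$, and Drton et al. [4] found exact thresholds in a range of dimensions. Following the link with invariant theory in Améndola et al. [5], Derksen and Makam [6] proved that the zero-mean likelihood is almost surely bounded if and only if
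$$p^2+q^2-npq\le0\quad\text{or}\quad p^2+q^2-npq=\gcd(p,q)^2. \tag{1}$$
Derksen et al. [7] solved the corresponding problem for arrays. Franks et al. [8] used geodesic convexity to obtain error bounds free of condition numbers, and He and Cheng [9] lowered their sample size requirement for arrays.

Longitudinal data are rarely complete. Fitting algorithms for incomplete matrices are available [10–12], but we know of no counterpart of the above theory for the likelihood of the observed entries. Its two main tools are lost. The model is no longer invariant under general linear transformations of rows and columns, and the negative log-likelihood need not be geodesically convex.

This paper supplies such a theory for zero-mean normal data with unrestricted factors. The governing quantity for matrices is $\rho=p/r+q/c$, where $r$ and $c$ count completely observed columns and rows over all subjects. For monotone patterns, $\rho<1$ guarantees that the maximum likelihood estimator (MLE) exists, even if no subject is complete. With complete data, $\rho\le1$ is the first condition in (1). We also decide almost sure boundedness exactly for every monotone matrix pattern. For arrays of any order, we prove error bounds under conditions that, for monotone patterns, are within a constant factor of what existence requires. These bounds are in Bhattacharyya loss, which is weaker than the losses available for complete data in [8,9].

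Several ingredients have precedents. Factoring a likelihood along a missing data pattern goes back to Anderson [13] and Andersson and Perlman [14]. Our dimension count extends the complete data argument of [3] from subspaces to chains of subspaces, of the kind used by Kempf and Laksov [15]. Equivariance under triangular matrices was exploited by Gerard and Hoff [16]. The error bounds combine bracketing [17] with an integrated square root of the likelihood ratio [18].

Section 2 describes the model and its MCD, and Section 3 treats regularized estimation. The main results are in Section 4, examples in Section 5 and concluding remarks in Section 6. The longer proofs are in the appendices.

We write $[p]=\{1,\dots,p\}$ and regard $\mathbb R^t$ as the span of the first $t$ coordinate vectors of $\mathbb R^p$. For a matrix $A$, $A'$ is the transpose, $A_{[t]}$ the leading $t\times t$ block, and $\|A\|$ and $\|A\|_F$ the spectral and Frobenius norms. The Loewner order is $\preceq$. A subscript $0$ marks the true parameter. Constants $C$ may change from line to line.

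## 2. Modified Cholesky decomposition with incomplete data

### 2.1. Observation patterns

Let $X_1,\dots,X_n$ be independent $p_1\times\dots\times p_K$ arrays, with $K\ge2$, all $p_a\ge2$, and
$$\operatorname{vec}X_i\sim N(0,\Lambda),\qquad \Lambda=\Sigma_K\otimes\dots\otimes\Sigma_1 .$$
The factors are arbitrary positive definite matrices, and $\mathcal P$ is the set of such $\Lambda$. Subject $i$ is observed on a fixed set of cells $O_i\subset[p_1]\times\dots\times[p_K]$.

A *mode-$a$ fibre* is obtained by fixing the subject and all indices except the $a$th. Let $r_a$ be the number of completely observed mode-$a$ fibres. We assume $r_a\ge1$ throughout, and put
$$\rho=\sum_{a=1}^K\frac{p_a}{r_a},\qquad d=\sum_{a=1}^Kp_a^2,\qquad M=\sum_{i=1}^n|O_i| .$$
For matrices we write $(p,q,\Sigma,\Psi,r,c)$ for $(p_1,p_2,\Sigma_1,\Sigma_2,r_1,r_2)$.

The pattern is *monotone* if $\mathbf t\in O_i$ and $\mathbf s\le\mathbf t$ coordinatewise imply $\mathbf s\in O_i$. For matrices, each $O_i$ is then a staircase. Different subjects need not have nested staircases. Dropout is the case $O_i=[p]\times[q_i]$.

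Let $N_{a,t}$ be the number of observed entries whose $a$th index is $t$. Under a monotone pattern, this is the number of mode-$a$ fibres with observed length at least $t$. Hence $N_{a,1}\ge\dots\ge N_{a,p_a}=r_a$, and $r_a\ge1$ only says that every level is observed somewhere.

### 2.2. Maximum likelihood estimation

Stack the observed entries in $y\in\mathbb R^M$. For a matrix $A$ indexed by cells, let $A_O$ be the block diagonal matrix whose blocks are the principal submatrices of $A$ on $O_1,\dots,O_n$. Then $y\sim N(0,\Lambda_O)$. Up to a constant, minus twice the logarithm of the likelihood $L$ is
$$\ell(\Lambda)=y'\Lambda_O^{-1}y+\log\det\Lambda_O .$$
We call $\ell$ *coercive* if all its sublevel sets in $\mathcal P$ are compact. In that case an MLE exists.

### 2.3. MCD under a monotone pattern

Write the MCD as $T_a\Sigma_aT_a'=D_a=\operatorname{diag}(\sigma_{a,t}^2)$, with $T_a$ unit lower triangular. Put $G_a=D_a^{-1/2}T_a$ and $G=G_K\otimes\dots\otimes G_1$. The following is the incomplete data form of Theorem 2.1 in [1].

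**Theorem 2.1.** *Under a monotone pattern, $(G\tilde G)_O=G_O\tilde G_O$ for any two matrices of this form, and $G_O\Lambda_OG_O'=I$. Consequently*
$$\ell(\Lambda)=\|G_Oy\|^2+\sum_{a,t}N_{a,t}\log\sigma_{a,t}^2 . \tag{2}$$

**Proof.** The $(\mathbf t,\mathbf s)$ entry of $G$ vanishes unless $\mathbf s\le\mathbf t$. So a row of $G$ indexed by a cell of $O_i$ is supported on $O_i$. This gives the product rule and, from $G\Lambda G'=I$, the second identity. Formula (2) follows because $G_O$ is triangular. ∎

## 3. Regularized estimation under a monotone pattern

In this section $K=2$ and the pattern is monotone. Consider the objective
$$\ell(\Lambda)+\operatorname{Pen}(T_1,T_2), \tag{3}$$
where Pen is finite, continuous and nonnegative. This covers the MLE, and also the shrinkage and smoothing penalties of [1]. By (2), the flip-flop iteration of [1] carries over.

*Step 1.* With $G_2$ fixed, compute $X_iG_2'$ on the observed cells. Update $(T_1,D_1)$ by the penalized regressions of row $t$ on the earlier rows, using the $N_{1,t}$ columns that reach row $t$.

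*Step 2.* Do the same with rows and columns exchanged.

Each regression may be well posed while (3) has no minimum. To describe the obstruction, let $n_{ts}$ be the number of subjects observed at cell $(t,s)$. For $I\subset[p]$ and $J\subset[q]$, put
$$n(I,J)=\sum_{t\in I,\,s\in J}n_{ts},\qquad \theta(I,J)=n(I,J)-n(I^c,J^c)=\sum_{t\in I}N_{1,t}+\sum_{s\in J}N_{2,s}-M .$$
A *pair* will always mean $(I,J)$ with both sets nonempty.

**Proposition 3.1.** *Suppose that, for some pair $(I,J)$ and some $T_1,T_2$, every $T_1X_iT_2'$ vanishes on $O_i\cap(I\times J)$. Then (3) is not coercive if $\theta(I,J)\ge0$, and it is unbounded below if $\theta(I,J)>0$.*

**Proof.** Keep $T_1,T_2$ fixed. Set $\sigma_{1,t}^2=e^{-\lambda}$ for $t\in I$, set $\sigma_{2,s}^2=e^{\lambda}$ for $s\notin J$, and set all other variances to 1. By (2), the objective is at most $C-\lambda\theta(I,J)$ for $\lambda\ge0$. As $\lambda\to\infty$, $\Lambda$ leaves every compact set. ∎

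## 4. Main results: existence and convergence

### 4.1. Existence

**Theorem 4.1.** *Let $K=2$ and let the pattern be monotone. The following hold almost surely, both for $\ell$ and for (3).*

(i) *If $r<p$ or $c<q$, the objective is unbounded below.*

(ii) *If $p/r+q/c\le1$, it is bounded below.*

(iii) *If $p/r+q/c<1$, it is coercive and attains its minimum.*

*For monotone patterns of any order, $\ell$ is almost surely unbounded below if $r_a<p_a$ for some $a$.*

A complete subject adds $q$ to $r$ and $p$ to $c$. If $r\ge p$ and $c\ge q$, then
$$\frac p{r+q}+\frac q{c+p}\le1,$$
with equality only when $r=p$ and $c=q$. Thus any pattern not covered by (i) satisfies (ii) after one complete subject is added. By (1), the constant 1 cannot be increased.

The remaining cases can be decided exactly. For $I=\{t_1<\dots<t_u\}$ and $J=\{s_1<\dots<s_v\}$, consider the polynomial
$$\Pi_{I,J}=\prod_{j=1}^u\prod_{l=1}^v(\alpha_j+\beta_l)^{n_{t_js_l}} .$$
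Let $h_m$ be the complete homogeneous symmetric polynomial of degree $m$. Call the pair *feasible* if $\Pi_{I,J}$ is not in the ideal of $\mathbb Z[\alpha,\beta]$ generated by
$$h_{t_j-j+1}(\alpha_1,\dots,\alpha_j)\quad(j\le u),\qquad h_{s_l-l+1}(\beta_1,\dots,\beta_l)\quad(l\le v). \tag{4}$$
Each generator is monic in its last variable, so feasibility is decided by successive polynomial division.

**Theorem 4.2.** *Let $K=2$ and let the pattern be monotone. Each of $\ell$ and (3) is almost surely bounded below if and only if no feasible pair has $\theta>0$. Each is almost surely coercive if and only if no feasible pair has $\theta\ge0$.*

This test is finite and depends only on the pattern. We do not claim that it runs in polynomial time.

### 4.2. Convergence

We measure error by the Bhattacharyya divergence between the laws of the observed data:
$$H(\Lambda,\Lambda_0)=-\log E_0\sqrt{L(\Lambda)/L(\Lambda_0)}=\sum_{j=1}^M\phi(\log\lambda_j),\qquad \phi(x)=\tfrac12\log\cosh(x/2).$$
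Here $\lambda_j$ are the eigenvalues of $\Lambda_{0,O}^{-1}\Lambda_O$. When these lie in a fixed compact subset of $(0,\infty)$, $H$ is equivalent to the entropy and quadratic losses for $\Lambda_O$.

**Theorem 4.3.** *Let $K$ and the pattern be arbitrary, with $\rho\le\frac12-\varepsilon$ for some $\varepsilon>0$. Then $\ell$ is almost surely coercive. For every $\Lambda_0\in\mathcal P$ and $\tau>0$, with probability at least $1-e^{-\tau}$,*
$$\ell(\Lambda)-\ell(\Lambda_0)\ge4\varepsilon H(\Lambda,\Lambda_0)-C_{K,\varepsilon}\,d\log(M/d)-4\tau\quad\text{for all }\Lambda\in\mathcal P .$$

**Theorem 4.4.** (i) *Let the pattern be monotone, with $\rho\le1/80$. For every $\Lambda_0\in\mathcal P$ and $\tau>0$, with probability at least $1-e^{-\tau}$,*
$$\ell(\Lambda)-\ell(\Lambda_0)\ge\tfrac12H(\Lambda,\Lambda_0)-C_Kd-4\tau\quad\text{for all }\Lambda\in\mathcal P .$$

(ii) *For any pattern with $r_a\ge p_a$ for all $a$, every positive definite estimator $\tilde\Lambda$ satisfies*
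$$\sup_{\Lambda_0\in\mathcal P}E_0H(\tilde\Lambda,\Lambda_0)\ge d/C_K .$$

The constants depend only on their subscripts. Under (i), every MLE $\hat\Lambda$ therefore has risk of order at most $d$, which is the minimax order. Under Theorem 4.3, its risk is of order at most $d\log(M/d)$. For a minimizer of (3), the bound on $H$ from (i) increases by $2\operatorname{Pen}(T_{1,0},T_{2,0})$.

These bounds also control the factors. We show in Appendix 3 that, whenever $H(\hat\Lambda,\Lambda_0)\le r_a$,
$$\min_{\lambda>0}\big\|\lambda\,\Sigma_{a,0}^{-1/2}\hat\Sigma_a\Sigma_{a,0}^{-1/2}-I\big\|_F^2\le C\,H(\hat\Lambda,\Lambda_0)/r_a . \tag{5}$$

## 5. Examples

**Few completers.** The EEG data in [1] have $p=26$ channels, $q=5$ trials and ten subjects per group. Take the mean as known and suppose that subjects stop early. By (1), a complete case analysis needs six completers. With only one completer, $c=26$, and Theorem 4.1 gives an MLE as soon as 33 of the 50 planned trials are recorded.

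**No completers.** Let $p=q\ge4$. Suppose that three subjects lack the last row and three lack the last column. Then $\rho=2p/(3p-3)<1$, so the MLE exists almost surely.

**The counts $r$ and $c$ do not decide every case.** Let $p=5$ and $q=3$. In design A, subjects attend $q_i=3,2,1$ occasions. In design B, they attend $q_i=3,1,1,1$. Both designs have $r=6$ and $c=5$. Almost surely, the six observed columns satisfy a single linear relation $\sum_iX_iw_i=0$, with $w_i\in\mathbb R^{q_i}$ and all six coefficients nonzero.

In design B, choose the last row of $T_1$ orthogonal to the four first columns, and the last row of $T_2$ proportional to $w_1$. The residuals vanish on $\{5\}\times\{1,3\}$, and this pair has $\theta=1$. So the likelihood is unbounded.

In design A, suppose the data are $(I,J)$-degenerate in the sense of Appendix 1, and put $k=\sum_i\dim F_{q_i}\ge1$. The space $\sum_iX_iF_{q_i}$ is orthogonal to $E_5\neq0$. It has dimension $k$ unless $w_i\in F_{q_i}$ for all $i$. That exception would force $J=[3]$ and make the space all of $\mathbb R^5$. Hence $|I|+k\le5$ and $\theta=6|I|+5k-30<0$. By Lemma A.1, the MLE exists.

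## 6. Conclusion

For monotone patterns, the numbers of complete fibres determine when a Kronecker covariance can be fitted. They do so to within one subject for matrices, and to within a constant factor for arrays of fixed order. A constant multiple of the necessary number already gives the minimax rate in Bhattacharyya loss. In the matrix case, finite penalties on $T_1$ and $T_2$ cannot repair an unbounded likelihood.

We have not proved that the MLE is unique, or that the flip-flop iteration finds a global minimum. We also do not know whether $\rho<1$ suffices for arrays or for non-monotone patterns. Unknown means, and rates that adapt to sparse or smooth Cholesky factors, require further work.

## Appendices

## Appendix 1. Some lemmas

In the first two lemmas, $K=2$ and the pattern is monotone. Unobserved entries of $X_i$ are set to zero; they never enter the expressions below.

For $I\subset[p]$, let $\mathcal F_I$ be the set of chains of subspaces $0=E_0\subset E_1\subset\dots\subset E_p$ with $E_t\subset\mathbb R^t$ and $\dim E_t=|I\cap[t]|$. A chain is built by choosing a line in $\mathbb R^t/E_{t-1}$ at each $t\in I$. So $\mathcal F_I$ is a tower of projective bundles, of dimension
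$$\operatorname{inv}(I)=\#\{(t',t):t'<t,\ t'\notin I,\ t\in I\}.$$
Call the data *$(I,J)$-degenerate* if there are $E\in\mathcal F_I$ and $F\in\mathcal F_J$ such that
$$e'X_if=0\quad\text{for all }i,\ (t,s)\in O_i,\ e\in E_t,\ f\in F_s. \tag{A1}$$

**Lemma A.1.** *If the data are degenerate for no pair with $\theta>0$, then $\ell$ is bounded below. If they are degenerate for no pair with $\theta\ge0$, then $\ell$ is coercive.*

**Proof.** Let $a_t'$ and $b_s'$ be the rows of $G_1$ and $G_2$. Put $\Omega_t=\sum_{t'\le t}a_{t'}a_{t'}'$, $\Theta_s=\sum_{s'\le s}b_{s'}b_{s'}'$ and $Q=\|G_Oy\|^2$. By monotonicity,
$$\operatorname{tr}(\Omega_tX_i\Theta_sX_i')\le Q\quad\text{for }(t,s)\in O_i. \tag{A2}$$

Let $m_t=N_{1,t}-N_{1,t+1}$, with $N_{1,p+1}=0$. For each $t$, list the logarithms of the $t$ nonzero eigenvalues of $\Omega_t$, repeating each $m_t$ times. This gives $M$ numbers $\xi_1\ge\dots\ge\xi_M$. Obtain $\zeta_1\ge\dots\ge\zeta_M$ from the $\Theta_s$ in the same way. The nonzero eigenvalues of $\Omega_t$ have product $\prod_{t'\le t}\sigma_{1,t'}^{-2}$, so (2) becomes
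$$\ell=Q-\sum_{j=1}^M(\xi_j+\zeta_{M+1-j}). \tag{A3}$$

Fix $j,k\in[M]$, and suppose that $Qe^{-\xi_j-\zeta_k}\to0$ along a sequence of parameters. We claim that the data are then degenerate for a pair with $\theta\ge j+k-M$. Set
$$P_t=I-(I+e^{-\xi_j}\Omega_t)^{-1},\qquad R_s=I-(I+e^{-\zeta_k}\Theta_s)^{-1}.$$
We have $0=P_0\preceq P_1\preceq\dots\preceq P_p\preceq I$. The increments have rank one, and the range of $P_t$ lies in $\mathbb R^t$. Counted with multiplicities $m_t$, at least $j$ eigenvalues of the $P_t$ are $1/2$ or more.

Pass to a subsequence along which all $P_t$ and $R_s$ converge, and let $E_t$ and $F_s$ be the ranges of the limits. The limiting increments are positive semidefinite of rank at most one. Hence $E\in\mathcal F_I$ and $F\in\mathcal F_J$ for some $I$ and $J$. The eigenvalue count gives
$$\sum_{t\in I}N_{1,t}=\sum_tm_t\dim E_t\ge j,\qquad\text{and likewise}\quad\sum_{s\in J}N_{2,s}\ge k .$$
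Since $P_t\preceq e^{-\xi_j}\Omega_t$ and $R_s\preceq e^{-\zeta_k}\Theta_s$, (A2) shows that $\operatorname{tr}(P_tX_iR_sX_i')\to0$ for $(t,s)\in O_i$. This yields (A1) and proves the claim.

Under the first hypothesis, the claim gives $\xi_j+\zeta_{M+1-j}\le\log Q+C$ for all $j$, with $C$ depending only on the data. By (A3), $\ell\ge Q-M\log Q-MC$, which is bounded below.

Under the second hypothesis, we also have $\xi_j+\zeta_{M-j}\le\log Q+C$ for $j<M$. On a sublevel set, $Q$ is bounded. The terms $\xi_j+\zeta_{M+1-j}$ are then bounded above, and their sum is bounded below by (A3), so each is bounded. It follows that
$$0\le\xi_j-\xi_{j+1}=(\xi_j+\zeta_{M-j})-(\xi_{j+1}+\zeta_{M-j})$$
is bounded. Hence all sums $\xi_j+\zeta_k$ are bounded. Because $r,c\ge1$, these sums include the log-eigenvalues of $\Lambda^{-1}=\Theta_q\otimes\Omega_p$. As $\mathcal P$ is closed in the positive definite cone, the sublevel set is compact. ∎

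**Lemma A.2.** (i) *If $\operatorname{inv}(I)+\operatorname{inv}(J)<n(I,J)$, the $(I,J)$-degenerate data form a Lebesgue null set.*

(ii) *Every pair satisfies*
$$\operatorname{inv}(I)+\operatorname{inv}(J)\le\rho\,n(I,J)-\Big(\frac{|I|}r+\frac{|J|}c\Big)\theta(I,J). \tag{A4}$$

**Proof.** (i) Choose bases $(e_t)_{t\in I}$ and $(f_s)_{s\in J}$ adapted to the chains. By monotonicity, $\sum_{(t,s)\in O_i}E_t\otimes F_s$ has the basis $e_t\otimes f_s$ with $(t,s)\in O_i\cap(I\times J)$. So (A1) consists of $n(I,J)$ independent linear equations in $y$. The triples $(E,F,y)$ satisfying (A1) form a vector bundle of total dimension
$$\operatorname{inv}(I)+\operatorname{inv}(J)+M-n(I,J)<M.$$
Its projection to $\mathbb R^M$ is therefore null.

(ii) If $t'<t$, then
$$r\le N_{1,t}\le n(\{t\},J)+n(\{t'\},J^c).$$
Summing over the $(t',t)$ counted by $\operatorname{inv}(I)$ gives
$$r\operatorname{inv}(I)\le|I^c|\,n(I,J)+|I|\,n(I^c,J^c)=p\,n(I,J)-|I|\,\theta(I,J).$$
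Divide by $r$ and add the corresponding inequality for $J$. ∎

For an invertible matrix $B$ with singular values $s_j$, define
$$\mathcal H(B)=\tfrac12\sum_j\log\cosh(\log s_j)=\tfrac12\log\det\frac{I+B'B}2-\tfrac12\log|\det B| .$$
If $f_B$ is the density of $N(0,(B'B)^{-1})$, then $\int\sqrt{f_Bf_I}=e^{-\mathcal H(B)}$.

**Lemma A.3.** (i) *$\mathcal H(B^{-1})=\mathcal H(B)$ and $\mathcal H(AB)\le2\mathcal H(A)+2\mathcal H(B)$. In particular, $H$ satisfies the triangle inequality up to a factor 2.*

(ii) *If $B$ is block triangular, then $\mathcal H(B)\ge\sum_j\mathcal H(B_{jj})$.*

**Proof.** (i) The function $\psi=\log\cosh$ is even and convex, and $\psi(2x)\le4\psi(x)$. Thus $\psi(x+x')\le2\psi(x)+2\psi(x')$. The ordered log singular values of $AB$ are majorized by the sum of those of $A$ and $B$ [19]. Summing the convex function $\psi$ gives the claim.

(ii) The number $\det(I+B'B)$ is the sum of the squares of all minors of $B$, including the empty one. Keep the minors that take equally many rows and columns from each block. These factor into minors of the diagonal blocks, and their squares sum to $\prod_j\det(I+B_{jj}'B_{jj})$. Finally, $\det B=\prod_j\det B_{jj}$. ∎

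**Lemma A.4.** *For a $p\times p$ unit lower triangular matrix $U$, put $w_1=0$ and $w_t=\mathcal H(U_{[t]})-\mathcal H(U_{[t-1]})$. If $b_t\ge2p$ for all $t$, then*
$$\int\exp\Big(-\sum_tb_tw_t\Big)dU\le\prod_{t=2}^p(32\pi/b_t)^{(t-1)/2},$$
*where $dU$ is Lebesgue measure on the entries below the diagonal.*

**Proof.** Let $u_t\in\mathbb R^{t-1}$ hold these entries in row $t$, and let $A_t=(I+U_{[t]}'U_{[t]})/2$. A Schur complement gives
$$e^{2w_t}=\det A_t/\det A_{t-1}=1+\tfrac14u_t'A_{t-1}^{-1}u_t .$$
Substitute $u_t=2A_{t-1}^{1/2}z_t$ row by row. Then $e^{2w_t}=1+\|z_t\|^2$, and the Jacobian is $\prod_t2^{t-1}e^{(p-t)w_t}$. The integral equals
$$\prod_{t=2}^p2^{t-1}\int_{\mathbb R^{t-1}}(1+\|z\|^2)^{-(b_t-p+t)/2}dz=\prod_{t=2}^p(4\pi)^{(t-1)/2}\,\frac{\Gamma((b_t-p+1)/2)}{\Gamma((b_t-p+t)/2)} .$$
Now use $(b_t-p+1)/2\ge b_t/4$ and the bound $\Gamma(x+\frac12)/\Gamma(x)\ge\sqrt{x/2}$ for $x\ge\frac12$. ∎

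## Appendix 2. Proofs of Theorems 4.1 and 4.2

Boundedness and coercivity pass from $\ell$ to (3), since the penalty is continuous and nonnegative. All negative assertions will use paths on which the $T_a$ are fixed.

### A2.1. Proof of Theorem 4.1

Suppose $r_a<p_a$, for any $K$. Almost surely, some vector with last coordinate 1 is orthogonal to all complete mode-$a$ fibres. Take it as the last row of $T_a$, and let $\sigma_{a,p_a}^2\to0$ with everything else fixed. The first term of (2) stays constant and the second tends to $-\infty$. This proves (i) and the final assertion.

If $\rho\le1$ and $\theta(I,J)>0$, then (A4) gives $\operatorname{inv}(I)+\operatorname{inv}(J)<n(I,J)$. Lemmas A.2(i) and A.1 prove (ii).

If $\rho<1$ and $\theta(I,J)=0$, the same strict inequality holds provided $n(I,J)>0$. If $n(I,J)$ were zero, (A4) would give $\operatorname{inv}(I)=\operatorname{inv}(J)=0$. Both sets would then contain 1, contradicting $n_{11}\ge1$. This proves (iii). ∎

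### A2.2. Proof of Theorem 4.2

Fix a pair, and consider complex data and complex chains. The space $\mathcal F=\mathcal F_I\times\mathcal F_J$ is then a smooth irreducible projective variety. We use two standard facts [20, Chapters 5 and 9].

(a) The Chow ring of the bundle of lines in a rank $m$ vector bundle $\mathcal W$ is generated, over that of the base, by the first Chern class of the tautological line bundle $\mathcal L$. The only relation is that the degree $m$ part of $c(\mathcal W)/c(\mathcal L)$ vanishes, where $c(\cdot)$ is the total Chern class.

(b) Suppose a vector bundle is generated by a finite-dimensional space of sections. Then the zero scheme of a general such section is empty or has codimension equal to the rank, and it represents the top Chern class.

A nonzero effective cycle on a projective variety has positive degree. So in (b), a general section has a zero if and only if the top Chern class is nonzero.

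Let $\alpha_j$ and $\beta_l$ be the first Chern classes of the duals of $E_{t_j}/E_{t_j-1}$ and $F_{s_l}/F_{s_l-1}$. The total Chern class of $\mathbb C^{t_j}/E_{t_j}$ is $\prod_{k\le j}(1-\alpha_k)^{-1}$. By (a), the Chow ring of $\mathcal F$ is $\mathbb Z[\alpha,\beta]$ modulo (4).

Let $\mathcal E=\bigoplus_i\sum_{(t,s)\in O_i}E_t\otimes F_s$. By the proof of Lemma A.2(i), this is a subbundle of the trivial bundle of linear forms in $y$. Thus the data vectors $y\in\mathbb C^M$ are sections that generate $\mathcal E^*$, and (A1) says that the section $y$ vanishes at $(E,F)$.

Adding the cells of each $O_i\cap(I\times J)$ in lexicographic order gives a filtration of $\mathcal E$. Its quotients are the line bundles $(E_{t_j}/E_{t_j-1})\otimes(F_{s_l}/F_{s_l-1})$, each occurring $n_{t_js_l}$ times. So the top Chern class of $\mathcal E^*$ is $\Pi_{I,J}$. By (b), general complex data are $(I,J)$-degenerate exactly when the pair is feasible.

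If the pair is not feasible, the real degenerate data lie in a proper algebraic subset, which is null. Lemma A.1 now gives both "if" statements.

Suppose the pair is feasible. The irreducible variety of triples $(E,F,y)$ satisfying (A1) then projects dominantly to $\mathbb C^M$. Consider the chains with $E_t\not\subset\mathbb C^{t-1}$ for $t\in I$ and $F_s\not\subset\mathbb C^{s-1}$ for $s\in J$. They form a dense open subset of $\mathcal F$. They are exactly the chains spanned by the rows, indexed by $I$ and $J$, of unit lower triangular matrices. Therefore the polynomial map
$$(T_1,T_2,w)\mapsto(T_2\otimes T_1)_O^{-1}w,$$
where $w$ vanishes on the cells in $I\times J$, is dominant.

The Jacobian of this map has rank $M$ somewhere, and hence at some real point. So its real image contains an open set, which has positive probability. Proposition 3.1 applies to all data in this set and gives both "only if" statements. ∎

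## Appendix 3. Proof of Theorem 4.3

Write
$$\Lambda=e^z\bigotimes_a\Sigma_{a,0}^{1/2}S_a\Sigma_{a,0}^{1/2},\qquad\det S_a=1.$$
Let $x_{a,1},\dots,x_{a,p_a}$ be the log-eigenvalues of $S_a$. Put $\Delta_a=\sum_{j<k}|x_{a,j}-x_{a,k}|$, $\Delta=\sum_a\Delta_a$ and $H=H(\Lambda,\Lambda_0)$. Since $\sum_jx_{a,j}=0$, we have $\Delta_a\ge\sum_j|x_{a,j}|$.

### A3.1. Information in the complete fibres

The complete mode-$a$ fibres form a $p_a\times r_a$ matrix whose covariance has the form $\Gamma\otimes\Sigma_a$. Relative to the true covariance, its log-eigenvalues are $\gamma_f+x_{a,j}$ for some numbers $\gamma_1,\dots,\gamma_{r_a}$. Marginalization cannot increase $H$, so
$$H\ge\sum_{f=1}^{r_a}\sum_{j=1}^{p_a}\phi(\gamma_f+x_{a,j}). \tag{A5}$$
Some inner sum is at most $H/r_a$, and $(e^x-1)^2\le C\phi(x)$ whenever $\phi(x)\le1$. This proves (5).

Next, $\phi(x)\ge|x|/4-1/2$, and $\sum_j|\gamma+x_{a,j}|\ge\Delta_a/p_a$ for every $\gamma$. Thus (A5) gives
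$$\Delta\le4\rho H+2d. \tag{A6}$$
Every log-eigenvalue of $\Lambda_{0,O}^{-1}\Lambda_O$ is within $\Delta$ of $z$. Hence $|z|\le4H+\Delta+2$, and
$$|z|+\Delta\le8H+5d. \tag{A7}$$
In particular, the sublevel sets of $H$ are compact.

### A3.2. An integral over the model

Let $\mu$ be the measure on $\mathcal P$ that is invariant under $\Lambda\mapsto A\Lambda A'$ for invertible Kronecker products $A$. By the eigenvalue Jacobian [21, Section 3.2], it can be normalized as
$$d\mu=dz\prod_a\Big\{\prod_{j<k}2\sinh\frac{|x_{a,j}-x_{a,k}|}2\Big\}\,dx_{a,1}\cdots dx_{a,p_a-1}\,dR_a ,$$
where $dR_a$ is the uniform probability measure on the eigenvector matrices.

The density is at most $e^{\Delta/2}$. By (A6) and (A7),
$$\Delta/2-(1-\varepsilon)H\le d-\varepsilon H\le2d-\varepsilon(|z|+\Delta)/8 .$$
Put $\Xi=\int\sqrt{L(\Lambda)/L(\Lambda_0)}\,e^{\varepsilon H}d\mu$. Then
$$E_0\Xi=\int e^{-(1-\varepsilon)H}d\mu\le e^{2d}(16/\varepsilon)^{\sum_ap_a}. \tag{A8}$$

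### A3.3. From the integral to a uniform bound

Let $\delta=d/M$. As $M\ge p_ar_a$ for all $a$, we have $\delta\le\rho<1/2$. By invariance, the set $\{\tilde\Lambda\in\mathcal P:\Lambda\preceq\tilde\Lambda\preceq e^\delta\Lambda\}$ has a measure $V$ that does not depend on $\Lambda$.

To bound $V$ from below, take $\Lambda=\Lambda_0$ and $\delta'=\delta/(3K)$. Restrict $z$ to $[\delta/3,2\delta/3]$. For $j<p_a$, restrict $x_{a,j}$ to lie within $\delta'/(4p_a^2)$ of $\{j-(p_a+1)/2\}\delta'/p_a$. Then all $|x_{a,j}|\le\delta'$, so these points belong to the set. Moreover $|x_{a,j}-x_{a,k}|\ge|j-k|\delta'/(2p_a)$. Since $2\sinh(x/2)\ge x$ for $x\ge0$, and $\prod_{j<k\le p}(k-j)/p\ge e^{-p^2}$, we obtain $V\ge(\delta/C_K)^d$.

On the set attached to a general $\Lambda$, we have $\Lambda_O\preceq\tilde\Lambda_O\preceq e^\delta\Lambda_O$. Hence $L(\tilde\Lambda)\ge e^{-d/2}L(\Lambda)$. As $\phi$ is $\frac14$-Lipschitz, also $H(\tilde\Lambda,\Lambda_0)\ge H-d/4$. Restricting the integral $\Xi$ to this set gives
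$$\ell(\Lambda)-\ell(\Lambda_0)\ge4\varepsilon H-4\log(\Xi/V)-2d\quad\text{for all }\Lambda .$$
By (A8), $\Xi$ is almost surely finite, so (A7) gives coercivity. Markov's inequality gives the stated bound. ∎

## Appendix 4. Proof of Theorem 4.4

For (i), we replace the one-sided neighbourhoods of Appendix 3 by centred perturbations of the Cholesky factors. Each row is perturbed on the scale of its own sample size.

### A4.1. A group and its volume

By Theorem 2.1, the matrices $G_O$ form a group $\mathcal G$. Multiplying $y$ by $G_{0,O}$, we may assume that $\Lambda_0=I$. If $g\in\mathcal G$ corresponds to $\Lambda$, then $L(\Lambda)=f_g(y)$ and $H(\Lambda,\Lambda_0)=\mathcal H(g)$.

Since each $r_a\ge1$, every $g\in\mathcal G$ can be written uniquely as $g=Ue^v$. Here $U=(\bigotimes_aU_a)_O$ with $U_a$ unit lower triangular, and $e^v=\operatorname{diag}(e^{v_j})$. The vector $v$ ranges over the subspace $\mathcal V\subset\mathbb R^M$ of additive functions of the cell indices, whose dimension is $k\le\sum_ap_a$.

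Let $d\nu=dv\prod_adU_a$, with Euclidean volume on $\mathcal V$. Right multiplication by an element of $\mathcal G$ translates $v$ and, for fixed $v$, multiplies each $U_a$ by a unit lower triangular matrix. So $\nu$ is right invariant.

Lemma A.3 gives $\mathcal H(e^v)\le\mathcal H(g)$, and then $\mathcal H(U)\le4\mathcal H(g)$. Group the observed entries into mode-$a$ fibres. This makes $U$ block triangular, with diagonal block $(U_a)_{[t]}$ for a fibre of observed length $t$. Therefore $\mathcal H(U)\ge\sum_tN_{a,t}w_{a,t}$, where $w_{a,t}$ is defined from $U_a$ as in Lemma A.4.

Put
$$\kappa_a=\frac1{40}\Big(\frac{p_a}{\rho r_a}+\frac1K\Big).$$
These weights sum to $1/20$, and $\kappa_aN_{a,t}\ge2p_a$ because $\rho\le1/80$. Concavity of $\log\cosh\sqrt x$ gives $\mathcal H(e^v)\ge\frac12\log\cosh\|v\|\ge\frac12(\|v\|-1)$. Thus
$$\tfrac14\mathcal H(g)\ge\tfrac1{20}\{\mathcal H(e^v)+\mathcal H(U)\}\ge\tfrac1{40}(\|v\|-1)+\sum_{a,t}\kappa_aN_{a,t}w_{a,t}.$$

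Let $\mathcal B\subset\mathcal G$ be defined by $\|v\|\le1$ and $|(U_a)_{tt'}|\le N_{a,t}^{-1/2}$ for $t'<t$. Then
$$\int e^{-\mathcal H(g)/4}d\nu\le e^{C_Kd}\,\nu(\mathcal B). \tag{A9}$$
Indeed, after applying Lemma A.4, the powers of $N_{a,t}$ cancel against those in $\nu(\mathcal B)$, and $\kappa_a\ge1/(40K)$. The ratio of the two integrals over $v$ is at most $e(40k)^k$, and $k^2\le Kd$.

### A4.2. A bracket that holds on average

Let $B=Ue^v$ be $\nu$-uniform on $\mathcal B$. We construct a fixed positive diagonal matrix $S\preceq I$ such that
$$E(B'S^2B)\preceq I,\qquad\log\det S\ge-3d. \tag{A10}$$

For an observed entry $j$, let $\epsilon_{a,j}$ be the sum of $1/N_{a,t}$ over the observed levels $t$ of the mode-$a$ fibre through $j$. Then $\epsilon_{a,j}\le p_a/r_a$. Exactly $N_{a,t}$ fibres reach level $t$, and each has at most $p_a$ entries, so $\sum_j\epsilon_{a,j}\le p_a^2$.

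The matrix $U$ is a product of $K$ independent matrices $U^{(a)}$, where $U^{(a)}$ applies $U_a$ along the mode-$a$ fibres. The entries of $U_a$ below the diagonal are independent and centred, with variance at most $1/N_{a,t}$ in row $t$. Hence, for diagonal $0\preceq W\preceq I$, the matrix $E(U^{(a)\prime}WU^{(a)})$ is diagonal and
$$E(U^{(a)\prime}WU^{(a)})\preceq W+\operatorname{diag}(\epsilon_{a,j}). \tag{A11}$$

Let $\chi_j=1/E\,e^{2v_j}$. Since $v_j$ is symmetric and $|v_j|\le1$,
$$1\ge\chi_j\ge(1+3Ev_j^2)^{-1}\ge\tfrac14.$$
Define $S_{jj}^2=\chi_j-\sum_a\epsilon_{a,j}$, which lies in $[1/8,1]$. Applying (A11) $K$ times gives $E(U'S^2U)\preceq\operatorname{diag}(\chi_j)$. Averaging over $v$ gives the first part of (A10). For the second part,
$$-\log\det S^2\le3\sum_j(1-S_{jj}^2)\le3(d+3)\le6d .$$

We also have $E\log\det B=0$. From (A10) and the concavity of $\log\det$, we get $\mathcal H(S)\le3d/2$ and $E\mathcal H(SB)\le3d/2$. Lemma A.3(i) then gives $E\mathcal H(B)\le6d$.

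### A4.3. The upper bound

Define
$$\Xi=\int\sqrt{f_{Sg}(y)/f_I(y)}\;e^{\mathcal H(Sg)-\mathcal H(g)/4}\,d\nu(g).$$
Its expectation is the left side of (A9). So, with probability at least $1-e^{-\tau}$,
$$\log\{\Xi/\nu(\mathcal B)\}\le C_Kd+\tau .$$

Fix any $\Lambda\in\mathcal P$, with group element $g_1$, and let $g=Bg_1$. For every $y$, (A10) gives
$$E_B\log f_{Sg}(y)\ge\log f_{g_1}(y)-3d .$$
Two applications of Lemma A.3(i) give
$$\mathcal H(Sg)-\tfrac14\mathcal H(g)\ge\tfrac14\mathcal H(g)-\mathcal H(S)\ge\tfrac18\mathcal H(g_1)-\tfrac14\mathcal H(B)-\mathcal H(S).$$
Restrict the integral $\Xi$ to $\mathcal Bg_1$. Right invariance and Jensen's inequality yield
$$\log\{\Xi/\nu(\mathcal B)\}\ge-\tfrac14\{\ell(\Lambda)-\ell(\Lambda_0)\}+\tfrac18H(\Lambda,\Lambda_0)-\tfrac92d .$$
The left side does not depend on $\Lambda$, so (i) follows.

### A4.4. The lower bound

Choose a mode $a$ of largest dimension, and write $p=p_a$ and $m=p(p-1)/2$. Let $n^*_{jk}$ count the mode-$a$ fibres in which levels $j$ and $k$ are both observed. Then $n^*_{jk}\ge r_a\ge p$.

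For $\omega\in\{\pm1\}^m$, let $A_\omega$ be symmetric with zero diagonal and entries $\eta\,\omega_{jk}/\sqrt{n^*_{jk}}$. For uniformly random signs, the standard norm bound for symmetric matrices with independent bounded entries [22, Section 4.4] gives $E\|A_\omega\|\le C\eta$. So, for a small absolute constant $\eta$, at least half of the sign vectors satisfy $\|A_\omega\|\le1/2$. For these vectors, define $\Lambda_\omega$ by $\Sigma_a=I+A_\omega$ and $\Sigma_b=I$ for $b\ne a$.

Under $\Lambda_\omega$, the mode-$a$ fibres are independent, with covariance eigenvalues in $[1/2,3/2]$. Between two such models, both $H$ and the Kullback–Leibler divergence are therefore within absolute constant factors of
$$\sum_{j\neq k}n^*_{jk}(A_\omega-A_{\omega'})_{jk}^2=8\eta^2\operatorname{Ham}(\omega,\omega'),$$
where Ham is the Hamming distance.

A Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points. Greedy selection thus gives at least $e^{m/8}/2$ admissible vectors at mutual distance at least $m/4$. If $m$ exceeds an absolute constant and $\eta$ is small, Fano's inequality bounds the error probability of every test among them away from zero. For smaller $m$, Le Cam's two-point bound does the same for $\omega$ and $-\omega$.

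Apply this to the test that selects the $\Lambda_\omega$ closest to $\tilde\Lambda$ in $H$. By Lemma A.3(i), an error forces $H(\tilde\Lambda,\Lambda_0)\ge\eta^2m/C$. Since $m\ge d/(4K)$, this proves (ii). ∎
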